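# Guard Bits Are Unavoidable: Quadratic Bit Complexity for Backpropagation and SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through a narrow network of depth $L$ takes $O(L)$ arithmetic operations. Certifying the result by worst-case error analysis requires order $L$ guard bits, and hence order $L^2$ bit operations. We prove that no algorithm avoids this cost, assuming the Orthogonal Vectors hypothesis, a consequence of the Strong Exponential Time Hypothesis. More precisely, for every $\varepsilon>0$ there is a constant width at which one gradient coordinate, on one input, cannot be computed to constant accuracy in time $O(L^{2-\varepsilon})$. The networks have no skip connections, their weights have a constant number of bits, and all activations are bounded. Up to a normalizing constant, the theorem holds for every polynomial-time computable activation with a smooth curved piece, including tanh, sigmoid, softplus, GELU, and SiLU. For sparse networks of size $s$, the complexity is $sL$, up to an arbitrarily small loss in the exponent, at every polynomial ratio of width to depth. For training we obtain a sharp threshold. Running $T$ steps of SGD with step size $\eta$ on a fixed set of $\beta$-smooth least-squares and logistic examples takes quasi-linear time when $\eta\beta\le2$, and can require time $T^{2-\varepsilon}$ when $\eta\beta$ exceeds $2$ by any amount.

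## 1 Introduction

The efficiency of gradient-based learning rests on the fact that a gradient costs a constant number of arithmetic operations per weight (Baur and Strassen, 1983). Maruyama (2026) asked what remains of this fact when the output must be correct to a requested accuracy. Working in the framework of Kawamura and Cook (2012), that paper proves that smooth backpropagation and finite sequences of optimizer updates take polynomial time. Its arithmetic count $\Theta(s)$ for $s$ weights is tight. Its working precision, however, includes $\Theta(s)$ guard bits, so its bit bound is at least quadratic in $s$. This leaves open whether a certified gradient is cheap or merely polynomial.

Numerical instability does not settle the question. It shows that a layer-by-layer simulation needs long numbers, and Spandl (2010) relates their length to the Lyapunov exponent for interval maps. But an algorithm need not proceed layer by layer. A deep *linear* network can be exponentially unstable, yet a balanced product tree evaluates it exactly in quasi-linear time at constant width. A lower bound must exclude every such reorganization.

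Our first result gives that lower bound under a standard hypothesis of fine-grained complexity. Curvature of the activation on any interval forces essentially quadratic time. This holds when the input has $O(L)$ bits, all forward values are $O(1)$, and the requested output is a single sign with margin $1$. The exponent in the guard-bit bound is therefore optimal. The reason is that one operation on an $L$-bit number can perform about $L$ useful operations in parallel, and a network can move the result from its low-order digits to its output.

Our second result concerns optimizer updates. Convex SGD is nonexpansive when $\eta\beta\le2$ (Hardt et al., 2016), so logarithmically many guard bits suffice. We show that this stability threshold is also a complexity threshold. Immediately above it, adding a single logistic example to a least-squares problem can raise the cost from quasi-linear to essentially quadratic. The same lower bound holds for training one ELU neuron with the square loss.

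Earlier fine-grained lower bounds for gradients and attention derive their hardness from many examples or tokens (Backurs et al., 2017; Alman and Song, 2023). The bit-model hardness results of Doron-Arad and Mossel (2026) concern exact signs and bits for polynomial activations, without range certificates. To our knowledge, no superlinear lower bound against general algorithms was known, even conditionally, for one bounded forward pass at constant accuracy.

Section 2 fixes the model. Section 3 states the network lower bound, and Section 4 describes the reduction. Section 5 treats SGD. The appendices contain the proofs and additional related work.

## 2 Bit complexity of certified computation

Lower bounds apply to bounded-error randomized algorithms on a word RAM with logarithmic word length, and hence to Turing machines. Upper bounds count bit operations. The notation $\widetilde O$ hides polylogarithmic factors.

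**Hypothesis (OVH).** For every $\varepsilon>0$ there is $c_0$ such that no $O(\nu^{2-\varepsilon})$-time algorithm decides, given two sets of $\nu$ vectors in $\{0,1\}^{\lfloor c_0\log_2\nu\rfloor}$, whether some vector of the first set is orthogonal to some vector of the second.

The randomized Strong Exponential Time Hypothesis implies OVH (Williams, 2005; Impagliazzo et al., 2001).

A network of depth $L$ with activation $\sigma$ computes

$$x^0=0,\qquad x^\ell=\sigma(W^\ell x^{\ell-1}+b^\ell)\quad(1\le\ell\le L),\qquad f=\langle w^{\rm out},x^L\rangle+b^{\rm out}.$$

Its loss is $J=\frac12f^2$, so $\partial J/\partial b^{\rm out}=f$. Its size $s$ is the number of neurons plus the number of connections present. Weights and biases belong to a fixed finite set $\mathcal W\subset\mathbb Q$. The input therefore has $\widetilde O(s)$ bits, and no cost arises from reading long real parameters.

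**Definition 1** (Admissible activations). An activation $\sigma$ is *admissible* if it is $C^\infty$ and polynomial-time computable on closed intervals centered at rational points $u_0,u_1$, with

$$\sigma'(u_0)\in\mathbb Q\setminus\{0\},\qquad \sigma''(u_1)\ne0 .$$

Tanh, sigmoid, softplus, GELU, SiLU, sine, ELU, and squared ReLU are admissible. Rationality of the slope is a normalization. Any polynomial-time computable $\sigma$ that is smooth and non-affine on some interval becomes admissible after division by $\sigma'(u_0)$ for a suitable $u_0$.

The following upper bound is the usual guard-bit argument, with errors counted by layer.

**Proposition 1** (Guard-bit upper bound). *Suppose all preactivations lie in a fixed compact interval on which $\sigma$ and $\sigma'$ are Lipschitz and computable in quasi-linear time. Then $f$ and the full gradient of $J$ can be computed to accuracy $2^{-n}$ in time $\widetilde O(s(L+n))$.*

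The evaluation assumption holds for all the activations listed above (Brent, 1976; van der Hoeven, 1999).

## 3 Backpropagation requires quadratic time

**Theorem 1** (Optimality of the guard-bit bound). *Assume OVH, and let $\sigma$ be admissible. There is a finite set $\mathcal W\subset\mathbb Q$ such that, for every rational $\alpha\ge0$ and every $\varepsilon>0$, there is a constant $w$ with the following property. No algorithm running in time*

$$O(L^{2+\alpha-\varepsilon})$$

*determines the sign of $f=\partial J/\partial b^{\rm out}$ for all depth-$L$ networks such that*

1. *the width is at most $wL^\alpha$, the fan-in is at most $w$, and all parameters lie in $\mathcal W$;*
2. *all preactivations lie in the two intervals of Definition 1;*
3. *$1\le|f|\le8$.*

*In particular, $\alpha=0$ excludes time $O(L^{2-\varepsilon})$ for dense networks of constant width.*

Here $s=O(L^{1+\alpha})$, so Theorem 1 matches the exponent in Proposition 1 for all precisions $1\le n=O(L)$. For the activations listed in Section 2, $\mathcal W$ can be taken dyadic. All hard instances are then exactly representable in one fixed floating-point format.

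**Remark 1** (Why one bounded coordinate matters). Exploding gradients can have $\Theta(L)$ integer bits per coordinate, so merely printing a full gradient can take quadratic time. Theorem 1 does not use this effect. Its output is one bit, and it already applies to the forward pass.

The theorem also applies to the prediction of a single dynamical system, a standard task for exact real arithmetic (Müller, 2001; Spandl, 2010).

**Corollary 1** (Iterated maps). *Assume OVH. For every $\varepsilon>0$ there is a $C^\infty$ map $F:\mathbb R^d\to\mathbb R^d$, computable in quasi-linear time on bounded sets, such that $F^T(x)$ cannot be computed to accuracy $1/2$ in time $O(T^{2-\varepsilon})$. This holds for dyadic $x$ with $O(T)$ bits whose first $T$ iterates lie in a fixed bounded set.*

## 4 Computing in the guard bits

Fix $\sigma,\alpha,c_0$ and a small rational $\delta>0$. Implied constants may depend on these, and $N$ is sufficiently large. Consider sets $\mathcal A,\mathcal B$ of Boolean vectors of dimension at most $c_0(1+\alpha)\log_2N$, with $|\mathcal A|\le N^{1+\alpha}$ and $|\mathcal B|\le N$. Put $\Delta=2^{\lceil\delta\log_2N\rceil}$, and let $p$ be a prime with $N<p=O(N)$.

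We first place the answer in the binary expansion of one number. This combines the interpolation polynomial from the Merlin–Arthur protocol of Williams (2016) with Kronecker substitution.

**Lemma 1** (Encoding). *There are integers $r=\Theta(\Delta\log N)$ and $I=\Theta(N\Delta^2\log N)$ and a number $z_0\in(-1,1)$ whose orbit*

$$z_{i+1}=2z_i-\operatorname{sgn}z_i \tag{1}$$

*satisfies $2^{-r}\le|z_i|\le1$ for $0\le i<I$. The signs of $z_{I-r},\dots,z_{I-1}$ determine the number of orthogonal pairs in $\mathcal A\times\mathcal B$ modulo $p$.*

The reduction never computes $z_0$. It writes down a network that does. We call an affine form in the activations of a layer a *register*. On very small registers, finite differences of $\sigma$ add and multiply with high relative accuracy.

**Lemma 2** (Evaluation at small scale). *For every integer $M$ with $4r\le M\le N^3$, there is a network of width $O(N^\alpha)$ and depth $O(\Delta M+I)$ with final registers $V,U$ satisfying*

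$$V/U=z_0+O(2^{-M}),\qquad |\log_2U+M|\le1 .$$

It remains to execute (1), which raises two difficulties. First, each of about $N$ signs must be subtracted with about $N$ correct bits. A saturating activation with bounded weights gains only a constant number of bits per layer, which is too slow. We obtain quadratic convergence without tuning any weight, by rounding toward a reference signal generated by the network itself.

**Lemma 3** (Accurate signs from short weights). *There is a constant $c_*\in(0,1/2]$ with the following property. For all $r,M\ge2$, a constant-width network of depth $O(r+\log M)$ maps a register $u$ to registers $t,c$, where $c\in[c_*/2,2c_*]$ does not depend on $u$, and*

$$|t|\le c,\qquad |t-c\operatorname{sgn}u|\le2^{-M}\qquad\text{whenever }2^{-6r}\le|u|\le c_* .$$

Second, a network without skip connections can store a number accurately only at small scale, whereas reading its sign requires amplification to unit scale. Amplifying once per digit would take quadratic depth. We instead keep a constant number of copies at different scales and refresh each from the next, in the manner of the tape hierarchy of Hennie and Stearns (1966).

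**Lemma 4** (Digit extraction). *There is $M=O(r\Delta I)$ such that, for every $i_*<I$, the network of Lemma 2 can be extended by $O(r\Delta I)$ layers of constant width to produce an output with $\operatorname{sgn}f=\operatorname{sgn}z_{i_*}$ and $1\le|f|\le8$.*

The total depth is $O(N\Delta^5\log^2N)\le N^{1+6\delta}$. The proofs also show that these networks have bounded fan-in, use a finite parameter set depending only on $\sigma$, and can be written down in time quasi-linear in their size plus $\operatorname{poly}(r)$. The degree of this last polynomial depends only on $\sigma$.

## 5 A complexity threshold for optimizer updates

Fix a finite list of examples with rational data. Each has either the least-squares loss $\frac12(\langle\theta,x\rangle-y)^2$ or the logistic loss $\log(1+e^{-\langle\theta,x\rangle})$. These losses are convex, with smoothness constants $\|x\|_2^2$ and $\|x\|_2^2/4$. Let $\beta$ be the largest of these constants. For a fixed rational step size $\eta$, SGD computes

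$$\theta^{(0)}=0,\qquad \theta^{(t)}=\theta^{(t-1)}-\eta\nabla J_{i_t}(\theta^{(t-1)}).$$

As in Maruyama (2026), the realized indices $i_1,\dots,i_T$ are discrete input. Here they are the only input besides the precision.

**Theorem 2** (Threshold at $\eta\beta=2$).

1. *The iterate $\theta^{(T)}$ can always be computed to accuracy $2^{-n}$ in time $\widetilde O(T(T+n))$. Time $\widetilde O(Tn)$ suffices if $\eta\beta\le2$, or if all examples are least-squares examples.*
2. *Assume OVH. For all $\beta_0>2$ and $\varepsilon>0$ there is a fixed list with $\eta=1$, $\beta\le\beta_0$, and exactly one logistic example, for which $\theta^{(T)}$ cannot be computed to accuracy $1/2$ in time $O(T^{2-\varepsilon})$. This holds even when all iterates are promised to lie in a fixed bounded set.*

The mixture of two losses can be replaced by a standard neural model.

**Corollary 2** (One neuron). *Assume OVH. For every $\varepsilon>0$ there are a fixed finite rational dataset and a fixed rational initialization for which $T$ steps of SGD on the losses $\frac12(\operatorname{ELU}(\langle\theta,x\rangle)-y)^2$, with step size $1$ and bounded iterates, cannot be computed to accuracy $1/2$ in time $O(T^{2-\varepsilon})$.*

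**Table 1:** Bit complexity at constant accuracy. Lower bounds assume OVH, and the constant width or dimension depends on $\varepsilon$.

| Computation | Arithmetic operations | Bit upper bound | Excluded time |
|---|---|---|---|
| Backpropagation, constant width | $O(L)$ | $\widetilde O(L^2)$ | $L^{2-\varepsilon}$ |
| Backpropagation, sparse layers | $O(s)$ | $\widetilde O(sL)$ | $sL^{1-\varepsilon}$ |
| Least-squares SGD | $O(T)$ | $\widetilde O(T)$ | |
| Least-squares/logistic SGD, $\eta\beta\le2$ | $O(T)$ | $\widetilde O(T)$ | |
| Least-squares/logistic SGD, $\eta\beta>2$ | $O(T)$ | $\widetilde O(T^2)$ | $T^{2-\varepsilon}$ |

## 6 Conclusion

Under OVH, the cost of guard bits is intrinsic to deep curved networks and to unstable training runs. No algorithm improves the exponent of plain multiprecision simulation. These are worst-case statements, and they do not apply to well-conditioned instances, for which few guard bits suffice. Our width grows as $\varepsilon\to0$, and we do not know whether a single width already has exponent $2$. We also leave open the optimality of the term $sn$ when $n\gg L$.

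## A Proofs

Since $r=\Theta(\Delta\log N)$ and $\Delta\ge N^\delta$, the number $2^r$ eventually exceeds every polynomial in $N$. We use this to absorb errors summed over layers.

### A.1 Encoding orthogonal pairs

*Proof of Lemma 1.* Append a coordinate equal to $1$ on $\mathcal A$ and $0$ on $\mathcal B$. Extend $\mathcal B$ to a list $(b_\xi)_{\xi\in\mathbb F_p^\times}$ by adding all-ones vectors. The number $Z$ of orthogonal pairs is unchanged. After padding with zero coordinates, split every vector into $k=O(1)$ chunks of $\log_2\Delta$ bits. Identify chunks with integers in $[0,\Delta)\subset[0,p)$, and put $D=k\Delta$.

By interpolation over $\mathbb F_p$, choose integer polynomials with coefficients in $[0,p)$ such that

$$\deg B_g\le p-2,\qquad B_g(\xi)\equiv b_{\xi,g}\qquad(1\le g\le k,\ \xi\in\mathbb F_p^\times),$$

$$\deg R_u\le\Delta-1,\qquad R_u(y)\equiv\mathbf 1[u\perp y]\qquad(0\le u,y<\Delta).$$

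This takes time $\widetilde O(p+\Delta^2)$ (von zur Gathen and Gerhard, 2013). Define over the integers

$$P(X)=\sum_{a\in\mathcal A}\prod_{g=1}^kR_{a_g}(B_g(X)),\qquad C(X)=\sum_{l=0}^{D}X^{l(p-1)},\qquad P(X)C(X)=\sum_jq_jX^j .$$

Then $Z\equiv\sum_{\xi\in\mathbb F_p^\times}P(\xi)\pmod p$. The power sum $\sum_\xi\xi^j$ is $-1$ modulo $p$ when $p-1$ divides $j$, and $0$ otherwise. Put $j_*=D(p-1)$. Since $\deg P<j_*$, the coefficient $q_{j_*}$ is the sum of the coefficients of $P$ at all multiples of $p-1$. Therefore

$$Z\equiv-q_{j_*}\pmod p. \tag{2}$$

We have $B_g(1)<p^2$, so $R_u(B_g(1))\le\Delta p^{2\Delta-1}\le p^{2\Delta}$. Set

$$r=\left\lceil\log_2\big((D+1)N^{1+\alpha}p^{2D}\big)\right\rceil+3,\qquad I=r(j_*+1).$$

Then $0\le q_j\le P(1)C(1)\le2^{r-3}$. From now on put $X=2^{-r}$, and let

$$v=\sum_{j=0}^{2j_*}(2q_j+1)X^{j+1}=2XC(X)\,P(X)+\sum_{j=0}^{2j_*}X^{j+1}. \tag{3}$$

The binary expansion of $v$ consists of the $r$-bit blocks $2q_j+1$. Each begins with $0$ and ends with $1$. Hence any $r$ consecutive digits within these blocks include both a $0$ and a $1$.

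Let $v_i$ be the fractional part of $2^iv$. For $i<I$, digits $2,\dots,r+1$ of $v_i$ include both values, so $|v_i-\frac12|\ge2^{-r-1}$. Thus $z_i=2v_i-1$ satisfies (1) and the stated bounds. Its sign gives digit $i+1$ of $v$. The last $r$ signs spell $2q_{j_*}+1$, and (2) gives $Z$ modulo $p$. □

### A.2 Register operations

Choose a signed power of two $\lambda_0$ so that

$$\varphi(u)=\lambda_0\big(\sigma(u_1+u)-\sigma(u_1)\big)$$

has $\rho:=\varphi''(0)\in(1/2,1]$. For arguments in a fixed neighborhood of zero, Taylor's theorem gives

$$\iota(u):=\frac{\sigma(u_0+u)-\sigma(u_0)}{\sigma'(u_0)}=u\,(1+O(|u|)), \tag{4}$$

$$\mu(u,u'):=\varphi(u+u')-\varphi(u)-\varphi(u')=\rho\,uu'\,(1+O(|u|+|u'|)), \tag{5}$$

$$\Gamma(t,u):=\mu(t,u)-\mu(-t,u)=\gamma(t)\,u+O(u^2). \tag{6}$$

Here $\gamma(t)=\varphi'(t)-\varphi'(-t)=2\rho t+O(t^3)$ is odd and Lipschitz. The relative estimate in (5) follows from $\mu(u,u')=\int_0^u\int_0^{u'}\varphi''(x+y)\,dy\,dx$.

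Each of these expressions is a fixed rational combination of a constant number of neurons. The constants $\sigma(u_0)$ and $\sigma(u_1)$ are supplied by neurons without incoming connections. One layer can therefore apply any of (4)–(6) to affine combinations of the current registers, and the results are registers of the next layer. A register that is not being modified is *held* by applying $\iota$.

Every operation below combines a bounded number of registers, with coefficients from a finite set depending only on $\sigma$. Merging consecutive affine maps thus gives a network as in Section 2, with bounded fan-in and a finite parameter set $\mathcal W$. If $u_0,u_1$ are dyadic and $\sigma'(u_0)$ is a power of two, then $\mathcal W$ is dyadic. Choosing the constants $\tau_0,c_*$ below small enough keeps all preactivations in the intervals of Definition 1.

### A.3 Evaluation at small scale

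*Proof of Lemma 2.* Start from a small constant power of two $\tau_0$, and apply $\tau_{j+1}=\iota(\tau_j/2)$ for $2M$ layers. By (4), $\tau_{j+1}=\frac12\tau_j(1+O(\tau_j))$. Hence $\tau:=\tau_{2M}=\Theta(2^{-2M})$.

Say that a register *holds the value $y\ge0$ at degree $e\ge1$* if its content is

$$\rho^{e-1}\tau^e\,y\,\exp(\zeta),$$

and call $|\zeta|$ its *distortion*. The register $S$ just constructed holds $1$ at degree $1$, with no distortion. We use two operations.

- For registers $F,F'$ of equal degree and $\lambda,\lambda'\in\{0,\frac12,1,2\}$, the register $\iota(\lambda F+\lambda'F')$ holds the corresponding combination of values at that degree.
- The register $\mu(F,F')$ holds the product of the values at the sum of the degrees.

The first operation multiplies a value by any known nonnegative dyadic with $\ell$ binary digits in $O(\ell)$ layers. To do so, add and halve starting from the least significant digit, and then double to position the binary point. No intermediate value exceeds the larger of the input and the output.

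**The program.** Use $\lceil N^\alpha\rceil$ parallel lanes, each with its own identical copy of $S$ and with at most $N$ vectors of $\mathcal A$. Each lane first multiplies $S$ by the known dyadics $B_1(X),\dots,B_k(X)$. It stores these values at degree $1$, in registers $S_1,\dots,S_k$. This takes $O(rp)$ layers.

For each of its vectors $a$, the lane sets $F\leftarrow S$ and processes $g=1,\dots,k$ as follows. Write $R_{a_g}(Y)=\sum_l\omega_lY^l$, and set $H\leftarrow\omega_{\Delta-1}F$. For $l=\Delta-2,\dots,0$, perform

$$F\leftarrow\mu(F,S),\qquad H\leftarrow\mu(H,S_g),\qquad H\leftarrow H+\omega_lF .$$

Then set $F\leftarrow H$. This is Horner's rule, and the two summands always have equal degree. After all $k$ chunks, $F$ holds $\prod_gR_{a_g}(B_g(X))$ at degree

$$e_*=1+k(\Delta-1)\le D .$$

Add it to an accumulator of degree $e_*$. Each vector takes $O(\Delta\log p)$ layers.

Sum the accumulators of all lanes by a binary tree to obtain $P(X)$. Multiply $S$ by itself to obtain a register $U$ holding $1$ at degree $e_*$. By (3), two multiplications by known dyadics with $O(I)$ digits, followed by one addition, give a register $V_+$ holding $v$ at degree $e_*$. The program has $L_1=O(I)$ layers after the construction of $S$, and each lane has constant width.

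**Errors.** By the bounds in A.1, every value is at most $2^r$. As long as all distortions are at most $1$, every content is therefore $O(2^r\tau)$. By (4) and (5), each operation then contributes distortion at most some $\zeta_0=O(2^r\tau)$.

Nonnegative combinations do not increase the larger of the two input distortions, and products add the input distortions. By induction, a register of degree $e$ has distortion at most $e\ell\zeta_0$ after $\ell$ layers. Since $M\ge4r$,

$$DL_1\zeta_0=O(DL_12^{r-2M})\le2^{-M},$$

which also justifies the assumption that distortions are at most $1$. Thus $V=2V_+-U$ satisfies $V/U=z_0+O(2^{-M})$, and $2^{-O(\Delta M)}\le U\le O(2^{-2M})$.

**Rescaling.** The reduction can compute $\log_2\rho$ and $\log_2\tau$ to accuracy $N^{-3}$ in polylogarithmic time. For $\rho$, use a second difference of $\sigma$. For $\tau$, simulate the first $O(\log N)$ halvings, after which the remaining relative errors sum to $O(N^{-4})$. The reduction therefore knows $\log_2U$ to within $o(1)$.

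Apply the doubling layer $(V,U)\leftarrow(\iota(2V),\iota(2U))$ until this estimate is within $1/2$ of $-M$. This takes $O(\Delta M)$ layers. Each changes $V/U$ by $O(U)$ and multiplies $U$ by $2(1+O(U))$. The errors form a geometric series with sum $O(2^{-M})$. At the end, the reduction still knows $\log_2U$ to within $o(1)$. □

### A.4 Accurate signs

*Proof of Lemma 3.* Define

$$\varphi_2(u)=\varphi(u)+\varphi(-u)=\rho u^2+O(u^4),\qquad \psi(u)=\iota(u)-\iota(-u)=2u+O(u^3),$$

$$\chi(u)=\varphi_2\big(\varphi_2(u)+\psi(u)\big)-\varphi_2\big(\varphi_2(u)-\psi(u)\big).$$

Since $\varphi_2$ is even and $\psi$ is odd, $\chi$ is exactly odd. It is smooth, is computed by two layers, and satisfies $\chi(u)=8\rho^2u^3+O(u^5)$. In particular, $\chi'(0)=0$. Put

$$G(u,c)=\chi(u+c)+\chi(u-c)-\tfrac12\chi(2u),\qquad g_c(y)=\frac{G(yc,c)}{G(c,c)} .$$

For small $c>0$ we have $G(c,c)=\frac12\chi(2c)>0$. The function $G$ is odd in $u$, and

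$$\partial_uG(c,c)=\chi'(2c)+\chi'(0)-\chi'(2c)=0 .$$

Thus the following hold exactly for every small $c>0$, whatever the higher Taylor coefficients of $\sigma$ may be:

$$g_c(-y)=-g_c(y),\qquad g_c(1)=1,\qquad g_c'(1)=0 . \tag{7}$$

As $c\to0$, the function $c^{-3}\chi(cy)$ tends to $8\rho^2y^3$ in $C^2[-2,2]$. Hence $g_c$ tends in $C^2[-1,1]$ to $g_0(y)=(3y-y^3)/2$, the Newton–Schulz iteration for the sign (Higham, 2008). Fix a small power of two $c_*$ such that, for all $0<c\le2c_*$, we have $\gamma(c)\ge c/2$ and the function $g_c-g_0$ and its first two derivatives are bounded by $1/100$.

On $[0,2/3]$ we have $\frac{23}{18}y\le g_0(y)\le\frac{23}{27}$, so

$$\tfrac54y\le g_c(y)\le1\qquad(0\le y\le\tfrac23). \tag{8}$$

On $[2/3,1]$ we have $-4\le g_c''\le0$, so (7) gives

$$0\le2\big(1-g_c(y)\big)\le\big(2(1-y)\big)^2\qquad(\tfrac23\le y\le1). \tag{9}$$

Starting from $(u,c_*)$, iterate

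$$(u,c)\leftarrow K\cdot\big(G(u,c),\,G(c,c)\big).$$

At each step, $K$ is a power of two chosen to keep $c$ in $[c_*/2,2c_*]$. On this interval $G(c,c)$ lies between two positive constants, so finitely many values of $K$ suffice. The sequence of values of $c$ does not depend on $u$. The reduction can choose the first $m$ multipliers, and approximate the final $c$, by simulating that sequence with $O(m)$ guard bits in time $\operatorname{poly}(m)$.

The ratio $y=u/c$ evolves by $y\leftarrow g_c(y)$. By oddness we may assume $2^{-6r}\le y\le1$ initially. By (8), $y$ reaches $[2/3,1]$ within $O(r)$ steps. By (9), it stays there and is within $2^{-M}$ of $1$ after $O(\log M)$ further steps. Let $t$ be the final value of $u$. Since $c\le1$, the claim follows. □

### A.5 Digit extraction

*Proof of Lemma 4.* Let $h$ be the least integer with $\Delta^h\ge I$, so that $h=O(1)$. Put

$$m_j=4r\Delta^j\quad(0\le j\le h),\qquad M=m_h\le4r\Delta I .$$

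Level $j$ is a pair of registers $(V_j,U_j)$ with $U_j$ of order $2^{-m_j}$. Level $h$ is initialized by Lemma 2. For $i=0,\dots,i_*$, perform the following round, holding every level that is not being modified.

1. **Refresh.** For $j=h-1,\dots,0$ in this order, if $\Delta^j$ divides $i$, overwrite level $j$ with a copy of level $j+1$ and apply $m_{j+1}-m_j$ doubling layers to that copy.
2. **Read.** Apply Lemma 3 to a copy of $V_0$, obtaining $t,c$. If $i=i_*$, output $f=4t/c_*$ and stop.
3. **Subtract.** In the next layer, update every level by
$$V_j\leftarrow K_i\big(2\Gamma(c,V_j)-\Gamma(t,U_j)\big),\qquad U_j\leftarrow K_i\,\Gamma(c,U_j). \tag{10}$$

The registers $t,c$ are used immediately, so they never need to be held. The number $c$ is the same in every round. The powers of two $K_i$ are specified below.

**Depth.** Refreshing level $j$ takes at most $(I/\Delta^j+1)\,m_{j+1}=O(r\Delta I)$ layers in total. Reading and subtracting take $O(r+\log M)=O(r)$ layers per round. The extension therefore has depth $L_2=O(r\Delta I)$, which is polynomial in $N$, and constant width.

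**Scales.** By (4) and (6), a holding, doubling, or subtracting layer multiplies $U_j$ by $1$, $2$, or $K_i\gamma(c)$ respectively, up to a factor $1+O(U_j)$. While $U_j=O(2^{-4r})$, these error factors have product $1+o(1)$ over all $L_2$ layers.

The reduction knows the initial $\log_2U_h$ to within $o(1)$. It computes $\log_2\gamma(c)$ to accuracy $I^{-2}$ by finite differences. It can thus track $\log_2U_h$ to within $o(1)$ throughout, and it chooses $K_i$ to keep its estimate within $1/2$ of $-M$. Finitely many values of $K_i$ suffice, because $\gamma(c)$ lies between two positive constants.

All levels receive the same factors $K_i\gamma(c)$. Consequently,

$$2^{-m_j-2}\le U_j\le2^{-m_j+2}, \tag{11}$$

except during a refresh of level $j$, when $U_j$ is positive and only the upper bound applies.

**Accuracy.** We prove by induction over layers that, in round $i$, every initialized level satisfies

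$$|V_j/U_j-z_i|\le2^{-m_j/2}, \tag{12}$$

where the round index advances at the subtracting layer.

Suppose (12) has held so far. Then $|V_j|\le2U_j$. By (4) and (11), each holding or doubling layer changes $V_j/U_j$ by $O(2^{-m_j})$.

At a read step, (12) gives $|V_0/U_0-z_i|\le2^{-2r}$, while $|z_i|\ge2^{-r}$. Hence $V_0$ has the sign of $z_i$, and (11) gives $2^{-6r}\le|V_0|\le c_*$. Lemma 3 and the oddness of $\gamma$ imply

$$\gamma(t)=\gamma(c)\operatorname{sgn}z_i+O(2^{-M}).$$

By (6), the update (10) therefore replaces $V_j/U_j$ by

$$2V_j/U_j-\operatorname{sgn}z_i+O(2^{-m_j}).$$

Comparing with (1), a subtracting layer doubles the error and adds $O(2^{-m_j})$.

When level $j<h$ was last overwritten, it inherited an error of at most $2^{-m_{j+1}/2}\le2^{-m_j}$. Level $h$ began with error $O(2^{-m_h})$. Since that time, level $j$ has passed through at most $\Delta^j$ subtracting layers and at most $L_2$ layers in all. Its error is thus at most

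$$2^{\Delta^j}\cdot O(L_2)\cdot2^{-m_j}\le2^{\Delta^j+r-m_j}\le2^{-m_j/2},$$

because $m_j/2=2r\Delta^j\ge\Delta^j+r$. This proves (12).

In the last round, $t$ has the sign of $z_{i_*}$ and $c_*/4\le|t|\le2c_*$. Hence $1\le|f|\le8$. □

### A.6 Network bounds

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Let $c_0$ be the constant supplied by OVH for $\varepsilon'=\varepsilon/(2+2\alpha)$. We choose $\delta$ below in terms of $\varepsilon,\alpha,\sigma$ only. These choices determine the constant $w$ through Lemmas 2 and 4. Suppose an algorithm as in the theorem exists for this $w$.

Given two sets of $\nu$ vectors, put $N=\lceil\nu^{1/(1+\alpha)}\rceil$. Let $\mathcal A$ be the first set, and split the second into $O(N^\alpha)$ blocks $\mathcal B$ of size at most $N$. Choose $\lceil\alpha\rceil+2$ distinct primes that exceed $N$ and are $O(N)$. Their product exceeds $N^{2+\alpha}$. A block therefore has no orthogonal pair exactly when its count vanishes modulo all these primes.

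For each block and each prime, Lemmas 1, 2, and 4 give $r$ networks whose output signs determine the residue. Pad them with unused initial layers to depth $L=\lceil N^{1+6\delta}\rceil$. They satisfy conditions 1–3. Run the supposed algorithm $O(\log N)$ times on each network and take the majority. Including the construction, the time per block is

$$\widetilde O(r)\cdot\big(L^{2+\alpha-\varepsilon}+N^\alpha L+\operatorname{poly}(r)\big).$$

Since $r=N^{\delta+o(1)}$, this is $O(N^{2+\alpha-\varepsilon/2})$ for sufficiently small $\delta$. The total time is $O(N^{2+2\alpha-\varepsilon/2})=O(\nu^{2-\varepsilon'})$, contradicting OVH. □

*Proof of Proposition 1.* Run the forward and reverse passes with $n'$ fractional bits, clipping preactivations to the given interval. Each layer is $O(s)$-Lipschitz in the maximum norm. Forward errors are therefore at most $2^{O(L\log(2+s))-n'}$, and the exact adjoints are at most $2^{O(L\log(2+s))}$.

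Each reverse layer multiplies the adjoint error by $O(s)$. It also adds a rounding error and an error of at most $O(s)$ times an adjoint bound times a forward error. The gradient entries are products of adjoints and activations. Hence $n'=n+O(L\log(2+s))$ suffices, and each of the $O(s)$ operations takes time $\widetilde O(n')$. □

*Proof of Corollary 1.* Apply Theorem 1 with $\sigma=\tanh$ and $\alpha=0$. Every layer, including the readout, belongs to a finite list of maps $F_0,\dots,F_{m-1}$ on $\mathbb R^w$, where we may take $m$ to be a power of two. Using the function $e^{-1/u}$, construct smooth functions $h_i$ that equal $1$ on $[\frac{2i}{2m},\frac{2i+1}{2m}]$ and $0$ on the other such intervals. Define

$$F(x,\zeta)=\Big(\sum_ih_i(\zeta)F_i(x),\ \ 2m\zeta-\sum_i2i\,h_i(\zeta)\Big).$$

Starting from $x=0$ and $\zeta=\sum_{t=1}^T2i_t(2m)^{-t}$, this map applies $F_{i_1},\dots,F_{i_T}$ exactly and in order. It thus reproduces any hard network with $T=L+1$, along a bounded orbit. □

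### A.7 Optimizer updates

*Proof of Theorem 2.* For part 1, each update is $O(1)$-Lipschitz and the iterates have magnitude $2^{O(T)}$. Hence $n+O(T)$ bits suffice, and each update takes time quasi-linear in this length.

If $\eta\beta\le2$, the Jacobian of each update is symmetric with spectrum in $[-1,1]$. Errors then only add, and the iterates have magnitude $O(T)$, so $n+O(\log T)$ bits suffice. If all examples are least-squares examples, the updates are rational affine maps in fixed dimension. A balanced product tree composes them exactly in time $\widetilde O(T)$.

For part 2, let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors. The logistic example $x=\mathbf e_0$ changes only $\theta_0$, replacing it by

$$\sigma(\theta_0)=\theta_0+\frac1{1+e^{\theta_0}} .$$

This function is admissible, since $\sigma'(0)=3/4$ and $\sigma''(1)\ne0$. A least-squares step is $\theta\leftarrow\theta-(\langle\theta,x\rangle-y)x$. Fix a rational $q$ with $2<q^2\le\beta_0$. We have the following exact operations, in which $y=0$ except in the first.

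- **Set.** The example $(\mathbf e_j,y)$ sets $\theta_j=y$.
- **Swap.** The vector $x=\mathbf e_i-\mathbf e_j$ exchanges $\theta_i$ and $\theta_j$.
- **Expand.** The vector $x=q\mathbf e_j$ multiplies $\theta_j$ by $1-q^2$, which has absolute value greater than $1$.
- **Add.** Let $i,l,j$ be distinct and $\theta_j=0$. The vector $x=\mathbf e_i+\mathbf e_l-\xi\mathbf e_j$ maps $(\theta_i,\theta_l,0)$ to $(-\theta_l,-\theta_i,\xi(\theta_i+\theta_l))$. The vector $x=\mathbf e_i+\mathbf e_l$ then restores $\theta_i$ and $\theta_l$.

Given a rational $\lambda$, choose $m$ so large that $\xi=\lambda(1-q^2)^{-m}$ satisfies $\xi^2\le\beta_0-2$. A Set, an Add, and $m$ Expands then perform

$$\theta_j\leftarrow\lambda(\theta_i+\theta_l)$$

and leave all other coordinates unchanged. Every vector used has $\|x\|_2^2\le\beta_0$.

With finitely many scratch coordinates, these operations compute any fixed rational affine map. To apply $\sigma$ to a coordinate, swap it with coordinate $0$, take the logistic step, and swap back. Each of the finitely many possible layers and readouts in Theorem 1 with $\alpha=0$ is therefore simulated exactly by a fixed sequence of examples.

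Take the union of these examples as the dataset. A hard network of depth $L$ becomes an index sequence of length $T=\Theta(L)$, and one coordinate of $\theta^{(T)}$ equals $f$. The network values are bounded and each layer uses a bounded number of steps, so all iterates are bounded. Theorem 1 gives the claim. □

*Proof of Corollary 2.* When $\langle\theta,x\rangle>0$, an ELU step is a least-squares step. When $\theta_0<0$, the example $(\mathbf e_0,-1)$ has loss $\frac12e^{2\theta_0}$ and replaces $\theta_0$ by $\theta_0-e^{2\theta_0}$.

Apply Theorem 1 to an activation equal to $u$ on $[\frac12,\frac32]$ and to $u-e^{2u}$ on $[-\frac32,-\frac12]$. The construction specifies the interval used by each neuron. Neurons in the first interval need no nonlinear step, and those in the second use the example $(\mathbf e_0,-1)$. Simulate the affine maps as above, so that coordinate $0$ is otherwise touched only by swaps.

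None of the finitely many least-squares vectors $x$ is then a multiple of $\mathbf e_0$. We can therefore choose a rational $\bar\theta$ with $\bar\theta_0=0$ and $\langle\bar\theta,x\rangle\ne0$ for all of them. Scale $\bar\theta$ so that each $|\langle\bar\theta,x\rangle|$ exceeds $|\langle\theta,x\rangle|$ throughout the bounded set containing the simulated iterates.

Initialize at $\bar\theta$, and replace each least-squares example $(x,y)$ by $\pm(x,\,y+\langle\bar\theta,x\rangle)$, with the sign of $\langle\bar\theta,x\rangle$. These examples always have positive preactivation. The ELU run is thus exactly the simulated run translated by $\bar\theta$. □

## B Additional related work

The parallelism contained in arithmetic on long integers is classical (Schönhage, 1979). Allender et al. (2009) prove hardness of extracting bits from numbers defined by straight-line programs, where the numbers may have exponential length. Our construction uses only linearly many bits of precision, and the network itself must bring the relevant bit to unit scale.

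Approximating the identity and the product by finite differences of an activation is standard (Lin et al., 2017; Kidger and Lyons, 2020). Those approximations use weights that grow with the desired accuracy. Digit extraction with piecewise-linear units appears in Siegelmann and Sontag (1995) and Bartlett et al. (1998). Lemmas 3 and 4 carry it out with an arbitrary admissible activation, a fixed finite weight set, constant width, and nearly linear depth.

Feischl et al. (2025) derive SETH lower bounds for tasks such as integrating a network over its input domain. Chatziafratis et al. (2019) prove PSPACE-hardness for the long-run behavior of online gradient descent, whereas Theorem 2 concerns an explicitly listed sequence of steps. Gonzalez et al. (2025) relate Lyapunov exponents to the conditioning of parallel Gauss–Newton evaluation of recurrences. The threshold $\eta\beta=2$ is familiar empirically as the edge of stability of full-batch training (Cohen et al., 2021).
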